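# A Short Proof and a Correction of the Equivariance Theorem for PDO-Based Spherical CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical convolutional networks are designed to commute with rotations. Shen et al. (2021) build such a network from partial differential operators (PDOs). Their main theorem states that its input layer $\Psi$ and its intermediate layer $\Phi$ are both $SO(3)$-equivariant.

We replace their gradient and Hessian calculations by one linear change of variables, which works for PDOs of every order. This proves the statement for $\Psi$ in full. The statement for $\Phi$ is false as printed, and we give an explicit counterexample. When the orientation channels are parallel transported before differentiation, the same short argument proves it for all weights. We also determine exactly when the printed $\Phi$ is equivariant. In each such case it equals the corrected layer, so our theorem covers every choice of weights for which the original statement is true.

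| Notation | Meaning |
|---|---|
| $n$ | The north pole $(0,0,1)^T$ |
| $\bar P$ | The Euler-angle frame at $P\in\mathcal S^2$ |
| $(P_R,A_R)$ | The position and orientation of $R\in SO(3)$ |
| $s,\ f$ | Functions on $\mathcal S^2$ and on $SO(3)$ |
| $\pi_g$ | The action of a rotation $g$ on functions |
| $u(x)$ | The point of the upper hemisphere above $x\in\mathbb R^2$ |
| $\tau(x)$ | The shortest rotation taking $n$ to $u(x)$ |
| $\Psi,\ \Phi,\ \widehat\Phi$ | The layers defined in (3), (4) and (9) |

*Table 1: Notation.*

## Introduction

Panoramic images, planetary measurements and molecular potentials are all signals on a sphere. A network processing them should be equivariant: rotating the input should rotate its feature maps. The PDO-eS²CNN of Shen et al. (2021) pursues this with filters that are polynomials in chart derivatives.

Their equivariance theorem (their Theorem 1) is proved through two lemmas. These extend the signal to $\mathbb R^3$ and express the first and second chart derivatives through ambient gradients and Hessians. However, no derivative needs to be evaluated. The input layer can be written as

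$$\Psi[s](R)=H(\nabla)\big[s(Ru(x))\big]_{x=0},$$

where neither the polynomial $H$ nor the map $u$ depends on $R$. Replacing $s$ by $s(g^{-1}\,\cdot)$ is then the same as replacing $R$ by $g^{-1}R$.

The intermediate layer differentiates with the third Euler angle held fixed, and rotations do not preserve this condition. Consequently, **the second half of the printed theorem is false, and we prove it in corrected form.**

This paper makes three contributions.

- We prove in a few lines that $\Psi$ and a corrected layer $\widehat\Phi$ are equivariant, for all weights and all orders. The identity that the original argument does establish for $\Phi$ follows at once.
- We give a counterexample to the printed claims for $\Phi$ and for networks containing it.
- We show that $\Phi$ is equivariant exactly when it equals $\widehat\Phi$, and we describe the weights for which this happens.

Related Work credits the ideas we use, and Prior Knowledge fixes conventions. Equivariance of PDO-eS²CNNs states the results, and Proof contains all arguments. The simplified proof consists only of Lemma 1 and the proof of Theorem 1. Proposition 1 and Theorem 3 justify the correction.

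## Related Work

The closest work is Shen et al. (2021), which contains the only proof of their theorem that we know. It adapts the planar construction of Shen et al. (2020), which Jenner and Weiler (2022) generalize to other Euclidean feature fields. In the plane, a rotation shifts the orientation index by the same angle at every point. On the sphere, the shift varies with the point.

The principle behind our proof is classical: invariant differential operators arise by differentiating at one base point and translating by the group (Helgason 1959). The same substitution proves the equivariance of group convolutions (Cohen and Welling 2016; Cohen et al. 2018), and Smets et al. (2020) build networks from left-invariant vector fields. Our step is to identify the chart-based operators with operators of this form. We use no theorem from these works.

The idea of parallel transporting features comes from gauge equivariant networks (Cohen et al. 2019; de Haan et al. 2021). Weiler et al. (2021) explain how a choice of frames limits equivariance, and review spherical models that are equivariant only about one axis. Our correction applies this known idea. We are not aware of an earlier counterexample for $\Phi$, or of the criterion in Theorem 3.

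## Prior Knowledge

### Parameterization of $\mathcal S^2$ and $SO(3)$

Let $A(\theta)\in SO(2)$ be the counterclockwise rotation by $\theta$. Put $Z(A)=\operatorname{diag}(A,1)$, abbreviate $Z(A(\theta))$ to $Z(\theta)$, and let

$$Y(\beta)=\begin{pmatrix}\cos\beta&0&\sin\beta\\0&1&0\\-\sin\beta&0&\cos\beta\end{pmatrix}.$$

A point $P$ of longitude $\alpha$ and colatitude $\beta$ carries the frame $\bar P=Z(\alpha)Y(\beta)$, with $\alpha=0$ at the poles. Thus $\bar Pn=P$, and $P\mapsto\bar P$ is smooth away from the poles. Each $R\in SO(3)$ factors uniquely as

$$R=\bar P_R\,Z(A_R),\qquad P_R=Rn,\quad A_R\in SO(2).\tag{1}$$

We call $R$ *nonpolar* if $P_R\ne\pm n$.

### Group Actions on Spherical Functions

A rotation $g$ acts on an input $s$ and on a feature map $f$ by

$$(\pi_gs)(P)=s(g^{-1}P),\qquad(\pi_gf)(R)=f(g^{-1}R).$$

For $B\in SO(2)$, the *channel* of $f$ with index $B$ is the spherical function

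$$f_B(P)=f(\bar PZ(B)).$$

Smoothness has its usual meaning on manifolds, so the channels of a smooth $f$ are smooth away from the poles. Shen et al. instead call $f$ smooth when its channels are smooth. Our counterexample covers both conventions.

## Equivariance of PDO-eS²CNNs

### Chart-based PDOs

For $x$ in the open unit disc, let

$$u(x)=\big(x_1,x_2,\sqrt{1-|x|^2}\big)^T.$$

The chart of Shen et al. at $P$ has inverse $x\mapsto\bar Pu(x)$. Given a polynomial

$$H(\xi)=w_1+w_2\xi_1+w_3\xi_2+w_4\xi_1^2+w_5\xi_1\xi_2+w_6\xi_2^2$$

and $B\in SO(2)$, their rotated operator is

$$\chi^{(B)}[s](P)=H(B^{-1}\nabla)\big[s(\bar Pu(x))\big]_{x=0},\tag{2}$$

where $\nabla=(\partial/\partial x_1,\partial/\partial x_2)^T$. They write (2) with an extension of $s$ to $\mathbb R^3$, which makes no difference because $\bar Pu(x)\in\mathcal S^2$.

Let $\nu$ be a Borel measure on $SO(2)$. For each $A\in SO(2)$ take a polynomial $H_A$, with associated operators $\chi_A^{(B)}$. Its coefficients $w_{A,k}$ are assumed $\nu$-integrable, so that the integrals below exist. The two layers are

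$$\Psi[s](R)=\chi^{(A_R)}[s](P_R),\tag{3}$$

$$\Phi[f](R)=\int_{SO(2)}\chi_A^{(A_R)}[f_{A_RA}](P_R)\,d\nu(A).\tag{4}$$

For smooth $f$, (4) is defined at every nonpolar $R$. Theorem 1 of Shen et al. asserts that, for every $g\in SO(3)$,

$$\Psi[\pi_gs]=\pi_g\Psi[s],\tag{5}$$

$$\Phi[\pi_gf]=\pi_g\Phi[f].\tag{6}$$

### Equivariant Differential Operators

With $c=\sqrt{1-|x|^2}$, define

$$\tau(x)=\begin{pmatrix}I-\dfrac{xx^T}{1+c}&x\\-x^T&c\end{pmatrix}.\tag{7}$$

This is the rotation about $n\times u(x)$ taking $n$ to $u(x)$. It is smooth in $x$, and $\tau(0)=I$. On the open hemisphere centered at $P_R$, define the *transported channel* $f_{R,A}$ by

$$f_{R,A}(Ru(x))=f\big(R\,\tau(x)Z(A)\big).\tag{8}$$

At $P_R$, both $f_{R,A}$ and $f_{A_RA}$ evaluate $f$ at the frame $RZ(A)$. Nearby, the first carries this frame along great circles, while the second keeps its angle to the meridians fixed. The corrected layer changes only this choice:

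$$\widehat\Phi[f](R)=\int_{SO(2)}\chi_A^{(A_R)}[f_{R,A}](P_R)\,d\nu(A).\tag{9}$$

It has the same parameters as $\Phi$ and is defined at the poles too.

**Theorem 1.** *Let $s\in C^\infty(\mathcal S^2)$, $f\in C^\infty(SO(3))$ and $g\in SO(3)$. For polynomials of any fixed degree and all weights,*

$$\Psi[\pi_gs]=\pi_g\Psi[s],\qquad\widehat\Phi[\pi_gf]=\pi_g\widehat\Phi[f]\tag{10}$$

*on all of $SO(3)$. Moreover, for every $R$ and every feature map $f$ for which (4) is defined at $g^{-1}R$,*

$$\int_{SO(2)}\chi_A^{(A_R)}\big[\pi_g(f_{A_{g^{-1}R}A})\big](P_R)\,d\nu(A)=(\pi_g\Phi[f])(R).\tag{11}$$

Identity (11) is (6) with the rotated channel index frozen during differentiation. It is what the original proof of (6) establishes. The first equality of that proof identifies the left side of (11) with $\Phi[\pi_gf](R)$. But the channel that (4) differentiates is

$$(\pi_gf)_{A_RA}(P)=f_{B(P)A}(g^{-1}P),\qquad B(P)=A_{g^{-1}\bar PZ(A_R)}.$$

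Although $B(P_R)=A_{g^{-1}R}$, the index $B(P)$ varies with $P$. That step omits its derivatives.

### Equivariant Network Architectures

For a pointwise nonlinearity $\sigma$, let

$$\widehat T=\widehat\Phi^{(L)}\circ\sigma\circ\cdots\circ\widehat\Phi^{(1)}\circ\sigma\circ\Psi.$$

**Theorem 2.** *If $\sigma$ is smooth, then $\widehat T[\pi_gs]=\pi_g\widehat T[s]$ for all smooth $s$ and all $g\in SO(3)$. For nonsmooth $\sigma$, such as ReLU, the identity holds wherever either side is defined.*

### Equivariance Analysis of the Original Layer

**Proposition 1.** *Identity (6) is false, even for Haar measure, smooth weights and points away from the poles. The two-layer network $\Phi\circ\mathrm{ReLU}\circ\Psi$ also need not be equivariant.*

The last theorem shows that the correction changes no layer that was already equivariant. Write $d\mu_k(A)=w_{A,k}\,d\nu(A)$ for $k=1,\dots,6$.

**Theorem 3.** *For the second-order layer (4), the following are equivalent.*

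1. *For all smooth $f$, (6) holds at $R$ whenever $R$ and $g^{-1}R$ are nonpolar.*
2. *Each of $\mu_2,\dots,\mu_6$ is a multiple of Haar measure.*
3. *For all smooth $f$, we have $\Phi[f]=\widehat\Phi[f]$ at every nonpolar $R$.*

Thus the original layer is equivariant precisely when its derivative terms act only on the average of the orientation channels.

## Conclusions

One change of variables proves the equivariance of the input layer and of the transported intermediate layer, at every order. Without transport, the intermediate layer is equivariant only for the weights in Theorem 3. Our results concern the continuous model. We have not analyzed a discretization of $\widehat\Phi$, and we make no claim about the experiments of Shen et al.

## Proof

### The Short Proof of Equivariance

**Lemma 1.** *For every polynomial $H$, every $R\in SO(3)$ and every $s$ smooth near $P_R$,*

$$\chi^{(A_R)}[s](P_R)=H(\nabla)\big[s(Ru(x))\big]_{x=0}.$$

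*Proof.* Put $h(x)=s(\bar P_Ru(x))$. Since $Z(A_R)u(x)=u(A_Rx)$, equation (1) gives $s(Ru(x))=h(A_Rx)$. By the chain rule and $A_R^T=A_R^{-1}$,

$$\nabla[h(A_Rx)]=(A_R^{-1}\nabla h)(A_Rx).$$

The matrix $A_R$ does not depend on $x$, so iteration gives $H(\nabla)[h(A_Rx)]=(H(A_R^{-1}\nabla)h)(A_Rx)$. At $x=0$ the right side is (2). ∎

**Proof of Theorem 1.** Applying Lemma 1 to $s$ and to $f_{R,A}$ gives

$$\Psi[s](R)=H(\nabla)\big[s(Ru(x))\big]_{x=0},\tag{12}$$

$$\widehat\Phi[f](R)=\int_{SO(2)}H_A(\nabla)\big[f(R\tau(x)Z(A))\big]_{x=0}\,d\nu(A).\tag{13}$$

On each right side, $R$ occurs only as the leftmost factor in the argument of the signal. Applying $\pi_g$ to the signal therefore replaces $R$ by $g^{-1}R$. This is (10).

The first identity in (10), evaluated at $R$, needs $s$ to be smooth only near $g^{-1}P_R$. Apply it with $s=f_{A_{g^{-1}R}A}$ and $H=H_A$, and integrate over $A$. This is (11). ∎

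**Proof of Theorem 2.** By (12), (13) and differentiation under the integral, the layers preserve smoothness. Each layer commutes with $\pi_g$, and so does every pointwise map. Hence so does their composition.

For nonsmooth $\sigma$, evaluate the layers by (12) and (13). By induction on the layer, the two sides differentiate identical functions of $x$. They are therefore defined together and equal. ∎

### The Necessity of the Correction

**Proof of Proposition 1.** Take

$$d\nu=\frac{d\theta}{2\pi},\qquad H_{A(\theta)}(\xi)=2\xi_2\cos\theta,\qquad f(R)=R_{21}.$$

Left multiplication by $Y(\delta)$ preserves the second row of a matrix, so $\pi_{Y(\delta)}f=f$. If (6) held, $\Phi[f](Y(\beta))$ would be independent of $\beta\in(0,\pi)$.

The channels of $f$ are $f_{A(\theta)}(P)=\bar P_{21}\cos\theta+\bar P_{22}\sin\theta$. Hence

$$\int_0^{2\pi}2\cos\theta\,f_{A(\theta)}(P)\,\frac{d\theta}{2\pi}=\bar P_{21}=\frac{P_2P_3}{\sqrt{P_1^2+P_2^2}}.$$

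For $R=Y(\beta)$ we have $\bar P_R=Y(\beta)$ and $A_R=I$. So (4) differentiates the last expression at $t=0$ along

$$P=Y(\beta)u(0,t)=\big(\sqrt{1-t^2}\sin\beta,\ t,\ \sqrt{1-t^2}\cos\beta\big)^T.$$

The result is

$$\Phi[f](Y(\beta))=\cot\beta.$$

For $g=Y(-\pi/4)$ and $R=Y(\pi/4)$, the left side of (6) is $1$ and the right side is $0$.

To meet the smoothness convention of Shen et al., multiply $f$ by a smooth cutoff depending only on position. Choose it to equal $1$ near $Y(\pi/2)n$ and to vanish near $\pm n$ and $\pm g^{-1}n$. All channels of the new $f$ and of $\pi_gf$ are then smooth on the whole sphere. The two values are unchanged because (4) is local in position.

For the network, take $s(P)=2+P_2$ and $H(\xi)=1+\xi_1$. By (12),

$$\Psi[s](R)=2+R_{23}+R_{21}\ge2-\sqrt2>0,$$

so ReLU has no effect. The channels of $2+R_{23}$ do not depend on $\theta$, so the layer $\Phi$ above annihilates this part. The output at $Y(\beta)$ is again $\cot\beta$, although $\pi_{Y(\delta)}s=s$ for all $\delta$. ∎

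**Lemma 2.** *Let $R$ be nonpolar, and let $\beta$ be the colatitude of $P_R$. There is a smooth real function $\theta_R$ near $x=0$, with $\theta_R(0)=0$, such that for every smooth $f$,*

$$\Phi[f](R)=\int_{SO(2)}H_A(\nabla)\big[f\big(R\tau(x)Z(\theta_R(x))Z(A)\big)\big]_{x=0}\,d\nu(A).\tag{14}$$

*Its gradient at $0$ is $v_R=\cot\beta\,A_R^T(0,1)^T$. In particular, $v_R$ takes every value in $\mathbb R^2$ as $R$ varies.*

*Proof.* The rotations $\overline{Ru(x)}\,Z(A_R)$ and $R\tau(x)$ are smooth near $x=0$. Both send $n$ to $Ru(x)$, and both equal $R$ at $x=0$. Therefore

$$\overline{Ru(x)}\,Z(A_R)=R\tau(x)Z(\theta_R(x))$$

for a smooth $\theta_R$ vanishing at $0$. Lemma 1 applied to $f_{A_RA}$ gives (14).

By (7), $Z(A_R)\tau(x)=\tau(A_Rx)Z(A_R)$. Together with (1), this gives

$$\overline{Ru(x)}=\bar P_R\,\tau(A_Rx)Z(\theta_R(x)).$$

The $(3,2)$ entry of every frame $\bar P$ is zero. The third row of $\bar P_R$ is $(-\sin\beta,0,\cos\beta)$, and the second column of $\tau(A_Rx)Z(\theta_R(x))$ is

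$$\big(-\theta_R(x),\ 1,\ -(A_Rx)_2\big)^T+O(|x|^2).$$

Hence $\theta_R(x)\sin\beta=(A_Rx)_2\cos\beta+O(|x|^2)$, which gives $v_R$. ∎

**Proof of Theorem 3.** *Condition 2 implies condition 3.* Split (14) into its six monomials and integrate before differentiating. In the constant term, $\theta_R(0)=0$. In the other five, invariance of Haar measure removes the factor $Z(\theta_R(x))$. What remains is (13).

*Condition 3 implies condition 1.* This follows from Theorem 1.

*Condition 1 implies condition 2.* By linearity we may use complex-valued functions. Fix an integer $m\ne0$ and write

$$K(\xi)=\int e^{im\theta}H_{A(\theta)}(\xi)\,d\nu=a+b^T\xi+\xi^TC\xi,$$

with $C$ symmetric.

The map $(x,\theta)\mapsto\tau(x)Z(\theta)$ is a diffeomorphism from the product of the disc and the circle onto $\{R:R_{33}>0\}$. For any smooth $h$ with compact support in the disc, the formula

$$F(\tau(x)Z(\theta))=h(x)e^{im\theta}$$

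therefore defines, after extension by zero, a smooth function on $SO(3)$. By (14),

$$\Phi[\pi_RF](R)=K(\nabla)\big[h(x)e^{im\theta_R(x)}\big]_{x=0}.\tag{15}$$

Apply condition 1 with $f=\pi_{R'}F$ and $g=RR'^{-1}$. It shows that (15) has the same value at any two nonpolar rotations $R$ and $R'$.

If $h(x)=x_j$ near $0$, this value is $b_j+2im(Cv_R)_j$. Since $v_R$ ranges over $\mathbb R^2$, taking $j=1,2$ gives $C=0$. If $h=1$ near $0$, the value is then $a+im\,b^Tv_R$, so $b=0$.

Thus every Fourier coefficient of $\mu_2,\dots,\mu_6$ with index $m\ne0$ vanishes. A finite signed measure on the circle is determined by its Fourier coefficients, so each of these measures is a multiple of Haar measure. ∎
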